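# How Much Can a Nonlinear Concept Layer Leak? Worst-Case Accuracy of Class-Blind Bottlenecks at Fixed NEC for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Number of Effective Concepts (NEC) was introduced to control information leakage in Concept Bottleneck Models. The evidence that it does so is that a random linear concept layer loses accuracy when NEC is small. Another meaningless layer might leak more. We bound the accuracy of **every** concept layer chosen without knowledge of the classes, including nonlinear layers of unlimited precision, under an optimally trained head.

Our model has $C\to\infty$ Gaussian classes, whose random means carry a fixed fraction $\rho$ of the variance, and $k=C^{\kappa+o(1)}$ concepts. At any fixed NEC $s$, with a linear or bounded-degree polynomial head, the expected accuracy of a class-blind layer is at most
$$s\Big/\Big\lceil \tfrac{1-\rho}{\rho\kappa}\Big\rceil+o(1).$$
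For dimension $d\gg\log C$ and non-critical $(\rho,\kappa)$, we prove three further results. First, a random winner-take-all layer attains this bound (capped at one) with a quadratic head, and is within a factor two of it with a linear head. Second, no class-blind layer is ahead of the random linear baseline by more than $\lceil 1/\kappa\rceil$ effective concepts, which is a single concept when $k\ge C$. Third, this margin is optimal up to two concepts: if $\rho>1/(1+\kappa)$, the winner-take-all layer with a linear head reaches accuracy $1-o(1)$ at NEC 2, where every class-blind linear layer has accuracy at most $2\kappa+o(1)$.

## 1 Introduction

A Concept Bottleneck Model (CBM) [12] maps a representation to concept values through a Concept Bottleneck Layer (CBL), and then predicts the class from those values. High accuracy does not show that the concepts are meaningful, because even irrelevant concepts can carry class information [13, 21].

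Srivastava, Yan and Weng [16] proved that a dense head on a wide enough random linear CBL reproduces any linear classifier. They proposed comparing CBMs at a fixed Number of Effective Concepts (NEC), the average number of nonzero head weights per class. In their experiments the random CBL loses accuracy at small NEC, and they conclude that accuracy at small NEC better reflects what the concepts mean. This leaves two questions.

1. **Question #1: Does NEC limit leakage for every layer?** Their theorem shows that leakage occurs without a sparsity constraint. It gives no limit on leakage under one. A nonlinear layer can pack arbitrarily many bits into one real concept value, so it is not evident that a limit exists.
2. **Question #2: Is the random linear CBL the right baseline?** Beating it means little if another layer that knows nothing about the classes does much better.

We answer both questions asymptotically, in a Gaussian model with $C\to\infty$ classes, $k=C^{\kappa+o(1)}$ concepts, fixed NEC and fixed between-class variance fraction $\rho$. The answers involve two integers:
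$$s_{\rm all}=\Big\lceil\frac{1-\rho}{\rho\kappa}\Big\rceil,\qquad s_{\rm lin}=\Big\lceil\frac{1}{\rho\kappa}\Big\rceil. \tag{1}$$
We call $(\rho,\kappa)$ *non-critical* if neither fraction in (1) is an integer. Our contributions are as follows.

1. For **Question #1**, Section 4.1 shows that every class-blind CBL has expected accuracy at most $s/s_{\rm all}+o(1)$ at NEC $s$, for heads of bounded degree. The CBL may be any measurable map, in any dimension.
2. Section 4.2 shows that this bound is exact for heads of degree at least two, and tight within a factor two for linear heads. This needs $d\gg\log C$ and non-critical parameters.
3. For **Question #2**, under the same conditions, Section 4.3 shows that the baseline is within one effective concept of the worst case when $k\ge C$. When $\kappa$ is small and $\rho$ is near one, it can underestimate leakage by an arbitrarily large factor.

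| Class-blind CBL | Linear head | Head of fixed degree $\ge2$ |
|---|---|---|
| Random linear (baseline of [16]) | $s_{\rm lin}$ | $s_{\rm lin}$ |
| Best affine layer | $s_{\rm lin}$ | $s_{\rm lin}$ |
| **Best measurable layer** | between $s_{\rm all}$ and $\min\{2s_{\rm all},s_{\rm lin}\}$ | $s_{\rm all}$ |

*Table 1: The smallest NEC at which accuracy tends to one, for $d\gg\log C$ and non-critical $(\rho,\kappa)$.*

## 2 Related work

**Leakage through random concepts.** The closest work is [16]. Schmalwasser et al. [15] extend its analysis: when activations lie in a low-dimensional subspace, a few random projections followed by an invertible nonlinearity suffice to reconstruct them. Wang and Paschke [19] study how many random linear concepts preserve separability in flat and tree-shaped bottlenecks. These analyses concern random projections and impose no NEC budget. We know of no earlier upper bound at fixed NEC that covers arbitrary class-blind layers.

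De Santis et al. [6] find experimentally that class-conditioned annotation gives nearly black-box accuracy with one or two contributing concepts, even for random concept names. Such a layer is trained on the classes, so it is outside our hypothesis.

**Common randomness and identification.** The ratio $(1-\rho)/\rho$ is familiar from common randomness generation [1, 8, 10]. Our winner-take-all layer is the random-codebook scheme of that literature, written as a CBL. Summing a hypercontractive bound over the cells of a partition is also standard there [3, 10]. Identification from compressed templates is studied in [17, 20], where templates have a bounded number of bits. Our templates are jointly trained real weights on features of unlimited precision, and their acceptance regions overlap. Handling these two differences is the main work of this paper.

**Stable learning of halfspaces.** Our proof borrows halfspace containers from Braverman et al. [4], the coordinate-by-coordinate search of private halfspace learners [2, 11], the notion of list-global stability [9], and random sampling in the style of Clarkson and Shor [5]. We prove the versions that we need.

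## 3 Setting

### 3.1 Classes and class-blind layers

Fix $\rho\in(0,1)$ and $\kappa>0$, and put $\lambda=(1-\rho)/\rho$. Let $C\to\infty$ with $k=C^{\kappa+o(1)}$. The dimension $d\ge1$ may depend on $C$. Write
$$Q=N(0,I_d),\qquad P^\tau_x=N\big(\sqrt\tau\,x,\,(1-\tau)I_d\big)\quad(0<\tau<1).$$
The class prototypes $\mu_1,\dots,\mu_C$ are drawn independently from $Q$. An example has a uniform label $y$ and a representation $z\sim P^\rho_{\mu_y}$.

A CBL is a Borel map $g:\mathbb R^d\to\mathbb R^k$. It is **class-blind** if it is deterministic, or random and independent of the prototypes and the example. It may depend on $C,k,d$ and $\rho$. We regard the accuracy of a class-blind layer as leakage, since its concepts have no relation to the particular classes.

### 3.2 Accuracy at fixed NEC

A head of degree $D$ gives each class $c$ a score $f_c(z)$. This score is a polynomial of degree at most $D$ in the concepts $(g_j(z))_{j\in S_c}$, for some $S_c\subseteq[k]$. The NEC of the head is $\frac1C\sum_c|S_c|$. For $D=1$ this is the linear layer with bias, and the NEC, of [16].

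Define
$$A_D(g,s)=\mathbb E\ \sup_{\mathrm{NEC}\le s}\ \frac1C\sum_{c=1}^C P^\rho_{\mu_c}\big(f_c>f_{c'}\text{ for all }c'\ne c\big).$$
The supremum is inside the expectation, so the head may depend on $g$ and on all prototypes in any way. Breaking ties in a fixed order would give the same supremum, because small changes to the biases imitate that order. Throughout, $D\ge1$ and $s\ge0$ are fixed.

## 4 Bounding the leakage of class-blind layers with NEC

### 4.1 Theoretical analysis of an arbitrary CBL

Our main result says that *a small NEC limits leakage, however the class-blind layer encodes its input*.

**Theorem 1.** *In the setting of Section 3, every class-blind CBL $g$ satisfies*
$$A_D(g,s)\le\min\{1,\ s/s_{\rm all}\}+o(1).$$
*If $g$ is affine, the same holds with $s_{\rm lin}$ in place of $s_{\rm all}$. The $o(1)$ terms are uniform in $g$ and $d$.*

**Remark.** The theorem extends to class means drawn from $N(0,\Sigma_B)$ and noise $N(0,\Sigma_W)$, provided $\Sigma=\Sigma_B+\Sigma_W$ is positive definite and $\Sigma_B\preceq\rho\Sigma$. To see this, whiten so that $\Sigma=I$, and split the noise into independent parts with covariances $\rho I-\Sigma_B$ and $(1-\rho)I$. Drawing the first part once per class and revealing it to the head can only increase the expected optimal accuracy. The result is the model of Section 3.

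Counting supports does not prove Theorem 1, because the weights on a fixed support also carry information about the class. The following dimension-free estimate controls that information. It says that few prototypes can be recognized by a selective halfspace in any fixed feature space of bounded dimension.

**Proposition 2.** *For every integer $m\ge1$, all $\rho,\delta\in(0,1)$ and $\varepsilon>0$, there is $K$ with the following property. Let $G:\mathbb R^d\to\mathbb R^m$ be Borel, and put $H_v=\{z:\langle v,G(z)\rangle>0\}$. Then for $0<\beta\le1/2$,*
$$Q\big\{x:\ \text{some }v\in\mathbb R^m\text{ has }Q(H_v)\le\beta\text{ and }P^\rho_x(H_v)>\delta\big\}\le K\beta^{(1-\rho)/\rho-\varepsilon}.$$

**Remark.** The exponent does not depend on $m$. If the sets $H_v$ were disjoint, the bound would follow by summing $1/\beta$ hypercontractive estimates of size about $\beta^{1/\rho}$. Halfspaces, however, can overlap heavily.

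To handle the overlap, we add the noise in many small steps. After one small step, we can still simulate many independent examples of the class. These examples suffice to put one canonical halfspace on a short list, and short lists take the place of disjointness. The exponents gained in the individual steps sum to $(1-\rho)/\rho$, up to an arbitrarily small loss.

Proposition 2 is proved in Appendix B, and Theorem 1 in Appendix C.

### 4.2 A new baseline: the winner-take-all CBL

Let $g_{\rm lin}(z)=Wz$, where $W\in\mathbb R^{k\times d}$ has independent standard Gaussian entries. This is the baseline of [16].

For non-critical $(\rho,\kappa)$ we have $\kappa s_{\rm all}>\lambda$, so we can fix $b$ with
$$1/s_{\rm all}<b<\kappa/\lambda. \tag{2}$$
Put $N=\lceil C^b\rceil$. Draw independent vectors $w_{j,a}\sim Q$ for $j\le\lfloor k/2\rfloor$ and $a\le N$, and let
$$h_j(z)=\arg\max_{a\in[N]}\langle w_{j,a},z\rangle,$$
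with ties broken by the smallest index. The **winner-take-all CBL** $g_{\rm wta}$ outputs the numbers $h_j(z)$ and $h_j(z)^2$ for all $j$, and one zero concept if $k$ is odd. It is class-blind, and each concept value has $O(\log C)$ bits.

**Theorem 3.** *Suppose $(\rho,\kappa)$ is non-critical and $d/\log C\to\infty$. Then*
$$A_D(g_{\rm wta},s)=\min\{1,\ s/s_{\rm all}\}+o(1)\qquad(D\ge2),$$
$$A_1(g_{\rm wta},s)\ge\min\{1,\ s/(2s_{\rm all})\}-o(1),$$
$$A_D(g_{\rm lin},s)=\min\{1,\ s/s_{\rm lin}\}+o(1)\qquad(D\ge1).$$

**Remark.** The lower bound for $g_{\rm lin}$ is a routine block selection, as in sparse regression codes [18]. We include it as the point of comparison. The proof of Theorem 3 is in Appendix D.

### 4.3 Does the random linear baseline capture the worst case?

**Corollary 4.** *Suppose $(\rho,\kappa)$ is non-critical and $d/\log C\to\infty$.*

*(a) Every class-blind $g$ satisfies $A_D(g,s)\le A_1(g_{\rm lin},\,s+\lceil1/\kappa\rceil)+o(1)$.*

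*(b) If $\rho>1/(1+\kappa)$, then $A_1(g_{\rm wta},2)\to1$, whereas every class-blind affine $g$ satisfies $A_D(g,s)\le s/\lceil1/\kappa\rceil+o(1)$. For such $\rho$, the shift in (a) cannot be lowered below $\lceil1/\kappa\rceil-2$, even for $D=1$.*

*Proof.* Put $\Delta=\lceil1/\kappa\rceil$. The two fractions in (1) differ by $1/\kappa$, so $s_{\rm lin}\le s_{\rm all}+\Delta$. Hence
$$\min\Big\{1,\frac s{s_{\rm all}}\Big\}\le\min\Big\{1,\frac{s+\Delta}{s_{\rm all}+\Delta}\Big\}\le\min\Big\{1,\frac{s+\Delta}{s_{\rm lin}}\Big\},$$
and (a) follows from Theorems 1 and 3. In (b) we have $\lambda<\kappa$, so $s_{\rm all}=1$, while $s_{\rm lin}\ge\Delta$. Apply the same two theorems. ∎

**Remark.** All the random baselines in [16] have more concepts than classes. In our model this corresponds to $\kappa\ge1$, where one extra effective concept lets the linear baseline match every class-blind layer. With few concepts the picture changes. For $\kappa=1/10$ and $\rho=0.95$, the linear baseline at NEC 2 has limiting accuracy $2/11$. The equally meaningless layer $g_{\rm wta}$ has limiting accuracy $1$ with a linear head.

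## 5 Conclusion, limitations and future work

For Gaussian classes, NEC limits the leakage of all class-blind concept layers. We determined the worst case for polynomial heads of degree at least two, and found how far the random linear baseline can lie from the worst case, up to two effective concepts.

The results are asymptotic, with $s,D,\rho,\kappa$ fixed, and they give no numerical guarantee for a particular benchmark. They do not cover layers trained on the target labels. For linear heads, the exact worst case remains open between $s_{\rm all}$ and $\min\{2s_{\rm all},s_{\rm lin}\}$. Closing this gap, and allowing NEC to grow with $C$, are natural next steps.

# Appendix

## A Standard tools

The letter $K$ denotes a constant that may change from line to line. It depends only on the fixed parameters of the statement being proved, and never on $d$, $C$, $\beta$ or the feature map. Our families of sets have Borel parametrizations by finite-dimensional spaces, so the suprema below are measurable after completing the measures.

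**Hypercontractivity** [14]. Let $1<p<q$ with $p-1=\tau(q-1)$. The function $x\mapsto P^\tau_x(\varphi):=\int\varphi\,dP^\tau_x$ has $L^q(Q)$ norm at most $\|\varphi\|_{L^p(Q)}$.

Here $p/q=\tau+(1-\tau)/q$. Take $q$ large and apply Markov's inequality. For $0\le\varphi\le1$ and $\theta,\eta>0$, this gives
$$Q\{x:P^\tau_x(\varphi)\ge\theta\}^{\,\tau+\eta}\le K(\tau,\theta,\eta)\,\mathbb E_Q\varphi. \tag{H}$$

**The Vapnik–Chervonenkis inequality** [7, Theorem 12.5]. Suppose a family $\mathcal B$ has at most $\Pi$ traces on any $r$ points. If $\hat\nu$ is the empirical measure of $r$ independent samples from $\nu$, then
$$\Pr\Big(\sup_{B\in\mathcal B}|\hat\nu(B)-\nu(B)|>\eta\Big)\le8\Pi e^{-r\eta^2/32}. \tag{VC}$$

**Sign vectors.** A list of $h$ linear forms on $\mathbb R^p$ takes at most $(2h+1)^p$ sign vectors in $\{-,0,+\}^h$. In particular, the sets $H_v$ of Proposition 2 have at most $(2r+1)^m$ traces on $r$ points.

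## B Proof of Proposition 2

**Setting.** Fix $G:\mathbb R^d\to\mathbb R^m$. We use two elementary inclusions. If $w$ is a nonnegative combination of vectors $u_i$, then $H_w\subseteq\bigcup_iH_{u_i}$. If $w$ lies on the segment $[u,u']$, then $H_w\supseteq H_u\cap H_{u'}$.

### B.1 Reducing to finitely many halfspaces

**Lemma B.1.** *For $0<\beta\le1/2$ there is a set $V\subset\mathbb R^m$ with $|V|\le\beta^{-K(m)}$ such that:*

- *$Q(H_u)\le3\beta$ for every $u\in V$;*
- *every $H_v$ with $Q(H_v)\le\beta$ is covered by at most $m$ sets $H_u$ with $u\in V$.*

*Proof.* By (VC), there is a list $Z$ of at most $K\beta^{-3}$ points whose empirical measure is within $\beta$ of $Q$ on every $H_u$. Let $V$ consist of the unit vectors $u$ that satisfy $Q(H_u)\le3\beta$ and are orthogonal to $m-1$ linearly independent vectors taken from $G(Z)$ and the standard basis. Then $|V|\le2(|Z|+m)^{m-1}$.

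Suppose $Q(H_v)\le\beta$. Intersect a closed orthant containing $v$ with
$$\{u:\langle u,G(z)\rangle\le0\text{ for all }z\in Z\setminus H_v\}.$$
This gives a pointed polyhedral cone containing $v$. Each $u$ in the cone has $Z\cap H_u\subseteq Z\cap H_v$, and so $Q(H_u)\le3\beta$. The unit generators of its extreme rays therefore belong to $V$. By Carathéodory's theorem, $v$ is a nonnegative combination of at most $m$ of them. ∎

### B.2 A short list that contains a canonical halfspace

**Lemma B.2.** *Given $m$ and $\delta\in(0,1)$, there is $K=K(m,\delta)$ with the following property. For every $r\ge1$ and every finite nonempty $V\subset\mathbb R^m$, there are a finite set $U\subset\mathbb R^m$ and a Borel map $(z_1,\dots,z_r)\mapsto\mathrm{List}\subseteq U$ such that:*

1. *every $u\in U$ is a convex combination of at most $2^m$ points of $V$;*
2. *$|\mathrm{List}|\le K2^r\log^m(2|V|)$ always;*
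3. *for every probability measure $\nu$ with $\max_{v\in V}\nu(H_v)\ge\delta$, some $u\in U$ satisfies $\nu(H_u)\ge\delta/2$ and $\Pr_{\nu^{\otimes r}}(u\notin\mathrm{List})\le Ke^{-r/K}$.*

*Proof.* **First, we construct $U$.** For each finite nonempty $T\subset\mathbb R$, fix a balanced binary search tree on $T$. The path from the root to any node has at most $1+\log_2|T|$ nodes.

If an interval $J$ meets $T$, then some node $a_J\in J$ lies on the path to every point of $J\cap T$. Indeed, descend from the root. As long as the current node is outside $J$, all of $J\cap T$ lies in one of its two subtrees, and we move into that subtree. Let $a_J$ be the first node reached in $J$.

We define finite nonempty sets $V_\sigma$ indexed by prefixes $\sigma=(a_1,\dots,a_i)$, starting from $V_\varnothing=V$. Every point of $V_\sigma$ will begin with $\sigma$. For $i<m$, let $T_\sigma$ be the set of $(i+1)$-th coordinates of the points of $V_\sigma$. For $a\in T_\sigma$, let $V_{\sigma a}$ contain:

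- the points $u\in V_\sigma$ with $u_{i+1}=a$;
- for each pair $u,u'\in V_\sigma$ with $u_{i+1}<a<u'_{i+1}$, the point of $[u,u']$ whose $(i+1)$-th coordinate is $a$.

By induction on the length $i$, we have $|V_\sigma|\le|V|^{2^i}$, and each point of $V_\sigma$ is a convex combination of at most $2^i$ points of $V$. At length $m$ we have $V_\sigma=\{\sigma\}$. Let $U$ be the set of prefixes of length $m$. This proves item 1.

**Second, we construct the list.** For a nonempty $I\subseteq[r]$, let $\hat e_I(u)$ be the fraction of $j\in I$ with $z_j\notin H_u$. Run the following branching search from the empty prefix. At a prefix $\sigma$ of length $i<m$, take a minimizer $\hat u$ of $\hat e_I$ on $V_\sigma$, with a fixed rule for ties. Continue to $\sigma a$ for every $a$ on the path to $\hat u_{i+1}$ in the tree on $T_\sigma$.

The search reaches at most $\prod_{i<m}(1+2^i\log_2|V|)$ points of $U$. Let $\mathrm{List}$ be the union of these outputs over all $I$. This proves item 2.

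**Third, we identify the canonical point.** Fix $v\in V$ with $\nu(H_v)\ge\delta$, and set $e(u)=\nu(H_u^c\mid H_v)$. Put
$$\eta=2^{-m-2},\qquad e_0=0,\qquad e_{i+1}=2(e_i+\eta),$$
so that $e_m<1/2$.

We build prefixes $\sigma$, depending only on $\nu$ and $v$, such that $\min_{V_\sigma}e\le e_i$ at length $i$. The empty prefix qualifies because $e(v)=0$. Given $\sigma$, let
$$\Gamma_\sigma=\{u\in V_\sigma:e(u)\le e_i+\eta\}.$$
Let $J$ be the smallest interval containing the $(i+1)$-th coordinates of $\Gamma_\sigma$, and extend $\sigma$ by the node $a_J$ of the tree on $T_\sigma$. Then $V_{\sigma a_J}$ contains either a point of $\Gamma_\sigma$ or a point on a segment between two points of $\Gamma_\sigma$. That point has error at most $2(e_i+\eta)$, which completes the induction. The final prefix $u\in U$ has $e(u)<1/2$, so $\nu(H_u)\ge\delta/2$.

Now take $I=\{j:z_j\in H_v\}$. By Chernoff's bound, $|I|\ge\delta r/2$ except with probability $e^{-\delta r/8}$. Given $I$, the corresponding points are independent samples from $\nu(\cdot\mid H_v)$. By (VC), we have $\sup|\hat e_I-e|\le\eta/2$ except with further probability $8(2r+1)^me^{-\delta r\eta^2/256}$.

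On this event, the minimizer $\hat u$ at each canonical prefix $\sigma$ lies in $\Gamma_\sigma$. The path to $\hat u_{i+1}$ therefore contains $a_J$, and the search reaches $u$. This proves item 3. ∎

### B.3 Adding the noise in small steps

*Proof of Proposition 2.* We may assume $\varepsilon<\lambda$. Take $V$ from Lemma B.1. If $V$ is empty, so is the set to be bounded. Otherwise put $\delta_0=\delta/m$.

**First, we choose the steps.** Let $r\ge2$, and set
$$n=\lceil r\log(2\lambda/\varepsilon)\rceil,\qquad\theta=\frac{\delta_0}{4n},\qquad\delta_i=\delta_0-2\theta i\quad(0\le i\le n).$$
Thus $\delta_i\ge\delta_0/2$. Apply Lemma B.2 with parameter $\delta_0/2$. Since $n=O(r)$, we can fix $r$, depending only on $m,\rho,\delta,\varepsilon$, so that the failure probability in item 3 is at most $\theta$. We then have
$$|\mathrm{List}|\le K\log^m(1/\beta),\qquad Q(H_u)\le3\cdot2^m\beta\quad(u\in U). \tag{3}$$

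Starting from $\rho_0=\rho$, define
$$\lambda_i=\frac1{\rho_i}-1,\qquad\tau_i=\frac1{1+\lambda_i/r},\qquad\rho_{i+1}=\frac{\rho_i}{\tau_i}.$$
Then $\lambda_{i+1}=\tau_i(1-1/r)\lambda_i$. Hence every $\rho_i$ lies in $(0,1)$, and $\lambda_n\le\varepsilon/2$. Also
$$\frac{1-\tau_i}{\rho_i}=\lambda_i-\lambda_{i+1}. \tag{4}$$
Define
$$X_i=\Big\{x:\max_{v\in V}P^{\rho_i}_x(H_v)\ge\delta_i\Big\}.$$
By Lemma B.1, the set in Proposition 2 is contained in $X_0$.

**Second, we simulate $r$ examples after one step.** Fix $i<n$. Given a point $x'$, draw independent $\xi_1,\dots,\xi_r\sim Q$, let $\bar\xi$ be their average, and set
$$z_j=\sqrt{\rho_i}\Big(\frac{x'}{\sqrt{\tau_i}}+\sqrt{\lambda_i}\,(\xi_j-\bar\xi)\Big).$$
If $x'\sim P^{\tau_i}_x$, then $x'/\sqrt{\tau_i}=x+\sqrt{\lambda_i/r}\,\xi_0$ for an independent $\xi_0\sim Q$. The vectors $\xi_0/\sqrt r+\xi_j-\bar\xi$ are jointly Gaussian and uncorrelated, each with identity covariance. Since $\rho_i\lambda_i=1-\rho_i$, the points $z_1,\dots,z_r$ are independent samples from $P^{\rho_i}_x$.

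For $u\in U$, define
$$\varphi_u(x')=\mathbf 1\{x'\in X_{i+1}\}\,\Pr_{\xi_1,\dots,\xi_r}\big(u\in\mathrm{List}(z_1,\dots,z_r)\big).$$
This function does not depend on $x$. By (3),
$$\sum_{u\in U}\mathbb E_Q\varphi_u\le K\log^m(1/\beta)\,Q(X_{i+1}). \tag{5}$$

**Third, we compare $X_i$ with $X_{i+1}$.** Let $x\in X_i$, with witness $v\in V$, and draw $x'\sim P_x^{\tau_i}$. Since $\tau_i\rho_{i+1}=\rho_i$, the variable $P^{\rho_{i+1}}_{x'}(H_v)\in[0,1]$ has mean $P_x^{\rho_i}(H_v)\ge\delta_i$. Therefore
$$\Pr(x'\in X_{i+1})\ge\delta_i-\delta_{i+1}=2\theta.$$
Apply item 3 of Lemma B.2 to $\nu=P^{\rho_i}_x$. It gives a point $u\in U$ such that $x$ belongs to
$$Y_u=\big\{x:P^{\rho_i}_x(H_u)\ge\delta_0/4\ \text{ and }\ P^{\tau_i}_x(\varphi_u)\ge\theta\big\}.$$
Thus $X_i\subseteq\bigcup_uY_u$.

Let $0<\eta<1-\tau_i$. Apply (H) to each of the two conditions defining $Y_u$, using (3) for the first:
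$$Q(Y_u)^{\rho_i+\eta}\le K\beta,\qquad Q(Y_u)^{\tau_i+\eta}\le K\,\mathbb E_Q\varphi_u.$$
It follows that
$$Q(Y_u)=Q(Y_u)^{1-\tau_i-\eta}\,Q(Y_u)^{\tau_i+\eta}\le K\beta^{(1-\tau_i-\eta)/(\rho_i+\eta)}\,\mathbb E_Q\varphi_u.$$
Sum over $u$ and use (5). By (4), for a small enough fixed $\eta$, and after absorbing the logarithm into a power of $\beta$, we get
$$Q(X_i)\le K\beta^{\lambda_i-\lambda_{i+1}-\varepsilon/(2n)}\,Q(X_{i+1}).$$

**Finally, we multiply the $n$ inequalities.** The number $n$ is a constant and $Q(X_n)\le1$, so
$$Q(X_0)\le K\beta^{\lambda-\lambda_n-\varepsilon/2}\le K\beta^{\lambda-\varepsilon}.\qquad∎$$

## C Proof of Theorem 1

### C.1 A stronger estimate for affine layers

Write $z_E$ for the orthogonal projection of $z$ onto a subspace $E$.

**Lemma C.1.** *Let $1\le\dim E\le m$, let $F:\mathbb R^d\to\mathbb R$ be Borel, and let $\delta\in(0,1)$, $\varepsilon>0$ and $0<\beta\le1/2$. For Borel $h:E\to\mathbb R$, put $B_h=\{z:h(z_E)>F(z)\}$. Then*
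$$Q\{x:\text{some }h\text{ has }Q(B_h)\le\beta\text{ and }P^\rho_x(B_h)>\delta\}\le K(m,\rho,\delta,\varepsilon)\,\beta^{1/\rho-\varepsilon}.$$

*Proof.* We may assume that $\beta$ is small. Let $\phi$ be the standard Gaussian density on $E$, and let $Q_w$ be $Q$ conditioned on $z_E=w$. Define
$$\mathrm{rk}(z)=Q_{z_E}\{z':F(z')\le F(z)\}.$$
For all $w$ and $a\ge0$ we have $Q_w(\mathrm{rk}\le a)\le a$. Put
$$L=\log(1/\beta),\qquad\beta'=4\beta(1-\rho)^{-m/2}/\delta,\qquad B^*=\{z:|z_E|\le L,\ \mathrm{rk}(z)\phi(z_E)\le\beta'\}.$$
The set $B^*$ does not depend on $h$. Integrating over $z_E$ gives $Q(B^*)\le\beta'(2L)^m$.

Suppose $Q(B_h)\le\beta$, and let $\psi(w)=Q_w(B_h)\phi(w)$. Then $\int_E\psi\le\beta$. On $B_h$ we have $\mathrm{rk}(z)\le Q_{z_E}(B_h)$, so
$$B_h\setminus B^*\subseteq\{|z_E|>L\}\cup\{\psi(z_E)>\beta'\}.$$
If $|x_E|\le L/2$, the first set on the right has $P^\rho_x$-probability at most $\delta/4$, because $\beta$ is small.

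The set $\{\psi>\beta'\}$ has Lebesgue measure at most $\beta/\beta'$. Under $P_x^\rho$, the density of $z_E$ is at most $(1-\rho)^{-m/2}$. So the second set also has probability at most $\delta/4$.

Every $x$ counted in the lemma therefore satisfies $|x_E|>L/2$ or $P^\rho_x(B^*)\ge\delta/2$. The first event has $Q$-measure at most $Ke^{-L^2/16}\le K\beta^{1/\rho}$. By (H), the second has measure at most $K\beta^{1/\rho-\varepsilon}$. ∎

### C.2 A bound that is uniform over the competing classes

**Setting.** Condition on $g$. Since $g$ is class-blind, the prototypes remain independent with law $Q$. We treat two cases together.

- **Case (I): arbitrary $g$.** Put $t=s_{\rm all}-1$ and $\omega=\lambda$.
- **Case (II): affine $g$.** Put $t=s_{\rm lin}-1$ and $\omega=1/\rho$.

In both cases $\kappa t<\omega$. Fix $\delta\in(0,1)$, and fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)(\omega-\varepsilon)>\kappa t$. Put $n=\lceil C^{1-\varepsilon}\rceil$.

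For $S\subseteq[k]$ with $|S|=t$, let $\Phi_S(z)\in\mathbb R^m$ list the monomials of degree at most $D$ in $(g_j(z))_{j\in S}$, where $m=\binom{t+D}{D}$. Let $\mathcal F$ be the family of all scores $\langle v,\Phi_S\rangle$, over the at most $k^t$ choices of $S$. It contains every score that uses at most $t$ concepts.

Let $\mathcal M$ be the family of pointwise maxima of $n$ members of $\mathcal F$. For $F\in\mathcal M$, define
$$R(F,\beta,\delta)=\{x:\text{some }f\in\mathcal F\text{ has }Q(f>F)\le\beta\text{ and }P^\rho_x(f>F)>\delta\}.$$
In Case (I), apply Proposition 2 to $G=(\Phi_S,F)$. In Case (II), apply Lemma C.1 to a subspace containing the linear parts of the concepts in $S$. A union bound over $S$ gives
$$\sup_{F\in\mathcal M}Q\big(R(F,4/n,\delta/4)\big)\le Kk^tn^{-(\omega-\varepsilon)}=o(1). \tag{6}$$

In a trained head, the competing scores depend on the prototypes. We therefore need a version of (6) that holds for all $F$ at once.

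**Lemma C.2.** *With probability $1-o(1)$, uniformly in $g$ and $d$, every $F\in\mathcal M$ satisfies*
$$\#\{c:\mu_c\in R(F,2/n,\delta)\}\le\delta C/4.$$

*Proof.* **First, we replace the measures by samples.** Put $M=C^4$. Each set $\{f>F\}$ is an intersection of $n$ sets $\{f-f'>0\}$ with $f,f'\in\mathcal F$. The family of all such sets therefore has at most
$$\big(k^{2t}(2M+1)^{2m}\big)^n=e^{o(C)}$$
traces on $M$ points.

Call an $M$-point sample *accurate* for $\nu$ if its empirical measure is within $1/C$ of $\nu$ on all these sets. By (VC), for large $C$, a random sample from any $\nu$ is accurate except with probability $e^{-C}$.

Fix a sample $Z$ that is accurate for $Q$. For each class, draw an $M$-point sample $Z_c$ from $P^\rho_{\mu_c}$. Unconditionally, $Z_1,\dots,Z_C$ are independent and identically distributed. With probability $1-o(1)$, all of them are accurate.

Let $\mathcal E_F$ be the set of $M$-point samples $Z'$ with the following property: for some $f\in\mathcal F$, the set $\{f>F\}$ contains at most a $3/n$ fraction of $Z$ and at least a $\delta/2$ fraction of $Z'$. When $Z_c$ is accurate and $C$ is large,
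$$\mu_c\in R(F,2/n,\delta)\ \Longrightarrow\ Z_c\in\mathcal E_F\ \Longrightarrow\ \mu_c\in R(F,4/n,\delta/4). \tag{7}$$
By (6), $\sup_F\Pr(Z_c\in\mathcal E_F)=o(1)$.

**Second, we count the traces of the family $\{\mathcal E_F\}$.** Fix any $C$ samples of size $M$. Let $X$ be the set of points in these samples and in $Z$, so that $|X|\le2C^5$. Which of the samples lie in $\mathcal E_F$ is determined by the family
$$\{X\cap\{f>F\}:f\in\mathcal F\}. \tag{8}$$
A subset $T\subseteq X$ belongs to (8) exactly when, for some $S$, the following system in $v\in\mathbb R^m$ is feasible:
$$\langle v,\Phi_S(z)\rangle-F(z)>0\quad(z\in T),\qquad\langle v,\Phi_S(z)\rangle-F(z)\le0\quad(z\in X\setminus T).$$
Regard the left-hand sides as linear forms in $(v,F|_X)$, and remove the coordinates of $v$ by Fourier–Motzkin elimination.

One elimination step keeps the forms that do not involve the coordinate. It also combines pairs of forms $\ell,\ell'$, with coefficients $a,a'$ on that coordinate, into $\pm(a'\ell-a\ell')$. Listing these combinations for *all* pairs gives a list that depends on neither $T$ nor $F$, and a list of length $h$ grows to length at most $h^2+h$.

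After $m$ steps, and taking all $S$ together, we have $C^{O(1)}$ fixed linear forms in $F|_X$. Their signs decide the feasibility of every system, and so they determine (8).

Now write $F=\max_{i\le n}f_i$. There are at most $k^{tn}$ choices of supports. For each choice, the coefficients of the $f_i$ form a vector in $\mathbb R^{nm}$. The signs of the at most $n^2|X|$ linear forms $f_i(z)-f_j(z)$, for $z\in X$, take $C^{O(n)}$ values.

Once those signs are fixed, $F|_X$ is a fixed linear function of the coefficient vector. The forms that determine (8) then take $C^{O(n)}$ sign vectors. The total number of traces is therefore $C^{O(n)}=e^{o(C)}$.

**Finally, we apply (VC)** to the independent objects $Z_1,\dots,Z_C$, with $\eta=\delta/8$. With probability $1-o(1)$, each $\mathcal E_F$ contains at most $\delta C/4$ of them. The first implication in (7) finishes the proof. ∎

### C.3 From the uniform bound to accuracy

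*Proof of Theorem 1.* Work on the event of Lemma C.2, and take any head of degree $D$ with NEC at most $s$. Let $\mathcal G$ be the set of classes that use at most $t$ concepts and have per-class accuracy greater than $\delta$. We claim that $|\mathcal G|<\delta C$ for large $C$.

Suppose not. Draw $c_0,c_1,\dots,c_n$ independently and uniformly from $\mathcal G$. At any point $z$, at most one of the $n+1$ scores strictly exceeds all the others. By symmetry,
$$\mathbb E\,Q\Big(f_{c_0}>\max_{1\le i\le n}f_{c_i}\Big)\le\frac1{n+1}.$$
We can therefore fix $c_1,\dots,c_n$ so that, for $F=\max_{1\le i\le n}f_{c_i}\in\mathcal M$, the average of $Q(f_c>F)$ over $c\in\mathcal G$ is at most $1/n$. At least half the classes in $\mathcal G$ then have $Q(f_c>F)\le2/n$.

If such a class $c$ is not among $c_1,\dots,c_n$, the set $\{f_c>F\}$ contains the region where $c$ wins. So $P^\rho_{\mu_c}(f_c>F)>\delta$, and $\mu_c\in R(F,2/n,\delta)$. There are at least $\delta C/2-n>\delta C/4$ such classes, which contradicts Lemma C.2. This proves the claim.

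The NEC constraint allows at most $sC/(t+1)$ classes to use more than $t$ concepts. Every remaining class outside $\mathcal G$ has accuracy at most $\delta$. Hence
$$A_D(g,s)\le\frac s{t+1}+2\delta+o(1).$$
Here $t+1=s_{\rm all}$ in Case (I) and $t+1=s_{\rm lin}$ in Case (II). Since $\delta$ was arbitrary and all estimates are uniform in $g$ and $d$, the theorem follows. ∎

## D Proof of Theorem 3

The upper bounds follow from Theorem 1. It remains to construct the heads.

**Setting.** Put $\ell=\sqrt{2\log C}$ and $\hat z=z/|z|$. Let $\gamma_c$ be the cosine of the angle between $z$ and $\mu_c$. For $c\ne y$, the standard bound on spherical caps gives $\Pr(|\gamma_c|>\eta)\le2e^{-d\eta^2/2}$. For $c=y$ we use the law of large numbers. Since $d/\log C\to\infty$, with probability $1-o(1)$,
$$\gamma_y=\sqrt\rho+o(1),\qquad\max_{c\ne y}|\gamma_c|=o(1).$$
Condition on $y$, $z$ and prototypes that satisfy these estimates.

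Both constructions divide the Gaussian vectors of the layer into a fixed number $t$ of blocks, each with $C^{\alpha+o(1)}$ vectors. From block $i$, class $c$ selects the vector $w^{c,i}$ that has the largest inner product with $\mu_c$. Decomposing $\hat z$ along $\mu_c$ and its orthogonal complement gives
$$\langle w^{c,i},\hat z\rangle=\gamma_cM_{c,i}+\sqrt{1-\gamma_c^2}\,\zeta_{c,i}.$$
Here $M_{c,i}$ is the maximum of $C^{\alpha+o(1)}$ independent standard normals. For each fixed $c$, the variables $\zeta_{c,1},\dots,\zeta_{c,t}$ are independent standard normals, because the selection uses only the components along $\mu_c$.

With probability $1-o(1)$, all $|M_{c,i}|$ and $|\zeta_{c,i}|$ are $O(\ell)$, and moreover $M_{y,i}=(\sqrt\alpha+o(1))\ell$ and $\zeta_{y,i}=o(\ell)$. On this event,
$$\langle w^{y,i},\hat z\rangle=(\sqrt{\rho\alpha}+o(1))\ell,\qquad\langle w^{c,i},\hat z\rangle=\zeta_{c,i}+o(\ell)\quad\text{uniformly in }c\ne y. \tag{9}$$

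**Case (I): the winner-take-all layer.** Let $t=s_{\rm all}$. Call $\{w_{j,a}:a\in[N]\}$ the $j$-th *group*, and form $t$ blocks of $\lfloor k/(2t)\rfloor$ groups each. Then $\alpha=\kappa+b$. By (2), $1/t<b<\rho\alpha$, so we can fix $b_-$ and $b_+$ with
$$1/t<b_-<b<b_+<\rho\alpha.$$
If class $c$ selects the vectors $w^{c,i}=w_{j_i,a_i}$, give it the score
$$f_c(z)=-\sum_{i=1}^t\big(h_{j_i}(z)-a_i\big)^2.$$
This score is quadratic in the $t$ concepts $h_{j_i}$, and affine in the $2t$ concepts $h_{j_i},h_{j_i}^2$. It equals $0$ if every selected vector wins its group, and is at most $-1$ otherwise.

*The true class scores $0$.* Condition on the index that class $y$ selects in a block. By symmetry, each other vector $w$ of that block has the law of a standard Gaussian conditioned on not being selected. That event has probability at least $1/2$. So the conditional probability that $\langle w,\hat z\rangle>\sqrt{b_+}\,\ell$ is at most $2C^{-b_+}$.

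The selected groups contain fewer than $tN=o(C^{b_+})$ other vectors. By a union bound and (9), all the vectors selected by $y$ win their groups with probability $1-o(1)$.

*No other class scores $0$.* Except with probability $k\exp(-C^{b-b_-+o(1)})=o(1)$, every group contains a vector with $\langle w,\hat z\rangle\ge\sqrt{b_-}\,\ell$. By (9), a class $c\ne y$ can then score $0$ only if
$$\zeta_{c,i}\ge(\sqrt{b_-}-o(1))\ell\qquad\text{for all }i\le t.$$
This has probability $C^{-tb_-+o(1)}=o(1/C)$. A union bound over $c$ shows that the true class wins with probability $1-o(1)$.

**Case (II): the linear layer.** Let $t=s_{\rm lin}$, and form $t$ blocks of $\lfloor k/t\rfloor$ rows of $W$. Then $\alpha=\kappa$. Use the scores
$$f_c(z)=\sum_{i=1}^t\langle w^{c,i},z\rangle.$$
By (9) and a Gaussian union bound, with probability $1-o(1)$,
$$\frac{f_y(z)}{|z|}=(t\sqrt{\rho\kappa}+o(1))\ell,\qquad\max_{c\ne y}\frac{f_c(z)}{|z|}\le(\sqrt t+o(1))\ell.$$
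Non-criticality gives $t\rho\kappa>1$. So the true class wins, and its score is positive.

**Meeting the NEC budget.** Each head above uses $t'$ concepts per class, where $t'$ is $s_{\rm all}$, $2s_{\rm all}$ or $s_{\rm lin}$. If $s\ge t'$, we are done.

Otherwise, keep the scores of the first $\lfloor sC/t'\rfloor$ classes. Give every other class the constant score $-1$ in Case (I), or $0$ in Case (II). The NEC is now at most $s$, and each retained class is still recognized with probability $1-o(1)$. The expected accuracy is at least $s/t'-o(1)$. ∎
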